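# Model Checking via Hyperbolic-Cross Sampling: A Dichotomy for Semiparametric Structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study lack-of-fit testing for the model $m(x)=G\{x,g_1(x_{S_1}),\dots,g_q(x_{S_q})\}$ when $n$ responses can be taken at freely chosen points of a cube of fixed dimension. The link $G$ and the covariate sets $S_k$ are known. The functions $g_k$ and the alternatives are only bounded and measurable, the errors are sub-Gaussian, and lack of fit is measured in $L_2$ under a product measure. We determine which families $\{S_k\}$ permit a nearly parametric rate for all analytic links. If the family is *tree-like*, one randomized design, which needs no pilot and does not depend on the model, uniformly detects departures of size $n^{-1/2}$ times a power of $\log n$. For every other family, there is a cubic link for which no sequential design improves on $n^{-1/4}$. A polynomial loss remains under any finite smoothness of the unknown functions. With two covariates, the worst-case rate over analytic links is exactly $n^{-1/2}$ or $n^{-1/4}$, up to logarithms.

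*Key words and phrases:* Lack-of-fit test, minimax rate, optimal sampling, sample compression, semiparametric model.

## 1. Introduction

When responses are costly and covariates are cheap, the analyst can decide where to observe the response. This freedom should be used in checking a model as well as in fitting it.

Most lack-of-fit tests take the design as given. Kernel tests were developed by Zheng (1996) and Fan and Li (1996), and dimension-reduction tests by Xia (2009) and Guo, Wang and Zhu (2016). With $p$ uniformly sampled covariates and alternatives of smoothness $s$, uniform detection is impossible below the rate $n^{-2s/(4s+p)}$, even for a simple null (Ingster, 1993; Guerre and Lavergne, 2002).

Han, Ma, Ren and Wang (2023) brought the design into the problem for a general null model $G(X;\beta,g)$ with unknown functions $g$. They estimate a projection and a sampling density from a pilot, so as to optimize the asymptotic power of a kernel statistic. Their work raises a broader question. *Over all designs and all tests, which semiparametric models can be checked almost as cheaply as a single mean?* The unknown functions are the obstacle. Without smoothness they cannot be estimated consistently from any design, so we cannot fit the model and then inspect the residuals.

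We answer the question at the level of the model's *structure*, meaning the list of covariates entering each unknown function. In the setting of Section 2.1, our results are as follows.

1. Suppose the structure is tree-like and the link is analytic. One nonadaptive design gives a test with finite-sample level and uniform power at distance $n^{-1/2}(\log n)^{O(1)}$. No smoothness, identifiability or nondegeneracy of the unknown functions is needed.
2. Every other structure carries a cubic link whose rate is at least of order $n^{-1/4}$, even for sequential designs. Links of finite smoothness can also force a polynomial loss on a tree-like structure.
3. Every structure with a Lipschitz link can be checked at some polynomial rate. For two covariates our bound is $n^{-1/4}$ up to logarithms, so the gap between items 1 and 2 is sharp.

The closest results we know come from property testing. Balcan et al. (2019) test matrix rank by reading nested blocks of different shapes. For $p=2$, and without replication, this is essentially our design. Avigad and Goldreich (2011) test blow-ups of a fixed graph at nearly optimal cost. Both papers treat particular properties, noiseless entries and Hamming distance. Trading the number of locations against the effort at each goes back to Levin (1987). In statistics, De Boi and Van Soom (2026) describe which departures are visible to a given design. We are not aware of an earlier nearly parametric guarantee for general nonlinear links, or of a classification of structures.

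Section 2 introduces the procedure, Section 3 states the results, and Section 4 concludes. The Appendix derives the theorems from four lemmas, which are proved in the Supplementary Material.

## 2. Methodology

### 2.1. Problem setup

A response taken at $x\in[0,1]^p$ is $Y=m(x)+\varepsilon$, and a point may be used repeatedly. A *structure* is a family of distinct subsets $S_1,\dots,S_q$ of $[p]=\{1,\dots,p\}$. Given nonempty ranges $\Theta_k\subset[-1,1]^{r_k}$, with $r=\sum_k r_k$, we test $H_0:m\in\mathcal F$, where

$$
\mathcal F=\big\{x\mapsto G\{x,g_1(x_{S_1}),\dots,g_q(x_{S_q})\}:\ g_k\text{ is Borel with values in }\Theta_k\big\}. \tag{2.1}
$$

A finite-dimensional parameter $\beta$ corresponds to $S_k=\emptyset$. Fix a known product probability measure $\mu=\mu_1\otimes\cdots\otimes\mu_p$, with continuous or discrete factors, and put

$$d(m,\mathcal F)=\inf_{f\in\mathcal F}\|m-f\|_{L_2(\mu)}.$$

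The dimensions $p$ and $r$ are fixed throughout.

**Assumption 1.** The link $G$ is Lipschitz on $[-1,1]^{p+r}$, with $|G|\le1$. The function $m$ is Borel, with $|m|\le2$.

**Assumption 2.** Given the design, the errors are independent, and $\mathbb E e^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all $t$, with $\sigma$ known.

Heteroscedastic errors and binary responses are allowed. We call $G$ *analytic* if it is real analytic on a neighborhood of its cube.

Fix $\alpha\in(0,1/2)$. To define the minimax rate, take $N(0,1)$ errors and allow all randomized sequential designs with at most $n$ responses. Let $\rho_n(\mathcal F)$ be the infimum of those $\rho$ for which some design and test have level $\alpha$ on $\mathcal F$ and power at least $1-\alpha$ whenever $|m|\le2$ and $d(m,\mathcal F)\ge\rho$. Every model satisfies

$$\rho_n(\mathcal F)\ge c_\alpha n^{-1/2}. \tag{2.2}$$

Indeed, for $\rho\le1/2$, choose $f\in\mathcal F$ whose integral is within $\rho$ of the supremum over $\mathcal F$. Then $d(f+2\rho,\mathcal F)\ge\rho$. Under any design, the Kullback–Leibler divergence between $f$ and $f+2\rho$ is at most $2n\rho^2$.

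### 2.2. Tree-like structures

**Definition 1.** A structure is *tree-like* if the sets $I_j=\{k:j\in S_k\}$ are pairwise nested or disjoint. Equivalently, there are no $j\ne j'$ for which $\{j\}$, $\{j'\}$ and $\{j,j'\}$ all occur among the sets $S_k\cap\{j,j'\}$.

This is the "hierarchical" condition of Dalvi and Suciu (2007) for database queries. It is also related to the nesting and crossing of factors in Nelder (1965).

For a tree-like structure, call $j'$ an ancestor of $j$ if $I_j\ne\emptyset$ and either $I_{j'}\supsetneq I_j$, or $I_{j'}=I_j$ and $j'<j$. The ancestors of a node form a chain, so we obtain a rooted forest. Each nonempty $S_k$ is a chain containing the ancestors of its members. Thus $S_k=J(j)$ for some $j$, where $J(j)$ consists of $j$ and its ancestors.

Disjoint sets form a tree-like structure. This covers partially linear, varying-coefficient and generalized additive models, as well as latent-factor models such as $\operatorname{logit}m(x)=\langle g_1(x_1),g_2(x_2)\rangle$. The model $G\{g_1(x_1,x_2),g_2(x_1,x_3),g_3(x_4)\}$ is also tree-like. The structures $\{1\},\{2\},\{1,2\}$ and $\{1,2\},\{2,3\},\{1,3\}$ are not.

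### 2.3. Hyperbolic-cross sampling

Let $T$ be the largest integer with $T(1+\log T)^p\le n$. For $i\in\mathbb N^p$, write $\pi(i)=i_1\cdots i_p$.

**Step 1.** For each $j$, draw $\xi_{j,1},\dots,\xi_{j,T}$ from $\mu_j$, all independently. Put $\xi_i=(\xi_{1,i_1},\dots,\xi_{p,i_p})$.

**Step 2.** For each $i$ with $\pi(i)\le T$, take $\lfloor T/\pi(i)\rfloor$ responses at $\xi_i$. Let $\bar Y_i$ be their average.

**Step 3.** Reject $H_0$ if $Z>z_\alpha$, where

$$
Z=\inf_{f\in\mathcal F}\max_{i}\frac{|\bar Y_i-f(\xi_i)|}{\sqrt{\pi(i)}},
\qquad z_\alpha=2\sigma\sqrt{\frac{\log(2n/\alpha)}{T}}. \tag{2.3}
$$

The design uses at most $T(1+\log T)^p\le n$ responses. The test asks whether some member of the model meets a set of simultaneous confidence intervals, in the spirit of Davies, Kovac and Meise (2009). The minimization involves only finitely many values of the $g_k$.

## 3. Theoretical properties

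### 3.1. Tree-like structures

Let $D_n$ be the least $D\ge1$ such that some polynomial of degree at most $D$ in each variable approximates $G$ uniformly within $n^{-1/2}$.

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

*(i) For any structure, the test (2.3) has level at most $\alpha$ for every $n$. For any $m$, with probability at least $1-2\alpha$,*

$$Z\le z_\alpha+\alpha^{-1/2}(1+\log n)^{p/2}\,d(m,\mathcal F).$$

*(ii) Suppose the structure is tree-like. There are $c=c(p,r)$ and $n_0=n_0(G,\sigma)$ such that, for $n\ge n_0$ and every $m$, with probability at least $1-4/n$,*

$$d(m,\mathcal F)\le(D_n+\log n)^c\,(Z+n^{-1/2}). \tag{3.1}$$

*Hence the power is at least $1-4/n$ whenever $d(m,\mathcal F)>(D_n+\log n)^c(z_\alpha+n^{-1/2})$.*

The classical Bernstein and Jackson approximation theorems give $D_n=O(\log n)$ for analytic $G$, and $D_n=O(n^{1/(2\gamma)})$ for $G\in C^\gamma$. For tree-like structures, therefore,

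$$
\rho_n(\mathcal F)\le
\begin{cases}
n^{-1/2}(\log n)^{O(1)},&G\text{ analytic},\\
n^{-1/2+o(1)},&G\in C^\infty,\\
O(n^{-1/2+c/\gamma}),&G\in C^\gamma.
\end{cases}
\tag{3.2}
$$

**Remark 1.** In the tree-like analytic case, (2.2) shows that no pilot or sequential scheme gains more than a power of $\log n$. Moreover, $Z$ estimates $d(m,\mathcal F)$ up to logarithmic factors and an additive $n^{-1/2}$. Since the design does not involve $\mathcal F$, the same responses serve for every such model.

### 3.2. Lower bounds and the dichotomy

**Theorem 2.** *Let $\mu$ be uniform and the errors be $N(0,1)$. The following bounds hold for large $n$, with positive constants $c$ not depending on $n$.*

*(i) For every structure that is not tree-like, there are rectangular ranges $\Theta_k$, of suitable fixed dimensions, and a cubic polynomial link such that $\rho_n(\mathcal F)\ge cn^{-1/4}$.*

*(ii) In that model, fix an integer $s\ge1$. Restrict the null to components $g_k$ of $C^s$ norm at most one, and the alternatives to $m$ of $C^s$ norm at most one. The minimax rate is still at least $cn^{-1/2+1/(12s+4)}$.*

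*(iii) For every integer $\gamma\ge1$, there is a model with $p=2$, structure $\{1\},\{2\}$ and link $G\in C^\gamma$ such that $\rho_n(\mathcal F)\ge cn^{-1/2+1/(8\gamma+12)}$.*

Part (ii) shows that the obstruction does not come from rough functions. Part (iii) shows that a loss of order $1/\gamma$ in the exponent of (3.2) is unavoidable. Theorems 1 and 2 give the classification.

**Corollary 1.** *For a given structure, and models satisfying Assumption 1, the following are equivalent.*

*(a) The structure is tree-like.*

*(b) For all ranges, analytic links and product measures, $\rho_n(\mathcal F)\le n^{-1/2}(\log n)^{O(1)}$.*

*(c) For all ranges and polynomial links, with $\mu$ uniform, $\rho_n(\mathcal F)=o(n^{-1/4})$.*

### 3.3. General structures

Let $w=\max\{|S_k|:S_k\ne[p]\}$, with $w=0$ if there is no such set. Let $c_0$ be the constant in Lemma A.3 below, and put

$$\Lambda=(r+2)\log n,\qquad K=\lceil\Lambda^{c_0}T^{w!}\rceil,\qquad M=\lceil(qK^w+1)\Lambda\rceil,$$

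where $T$ is now the largest integer with $MT(1+\log T)\le n$.

Our second design draws $K$ values from each $\mu_j$, and forms the product $\hat\mu$ of their empirical measures. It then draws $M$ independent batches of $T$ independent points from $\hat\mu$. The $i$th point of a batch has weight $\pi=i$ and receives $\lfloor T/i\rfloor$ responses. We again use the test (2.3), with the maximum over all design points.

**Theorem 3.** *Under Assumptions 1–2, for any structure and large $n$, this test has level at most $\alpha$. For a constant $c=c(p,r)$, its power is at least $1-4/n$ whenever*

$$d(m,\mathcal F)\ge n^{-1/(2+2w\cdot w!)}(\log n)^c.$$

For $p=2$ we always have $w\le1$. The worst-case rate over analytic links is then $n^{-1/2}$ for tree-like structures and $n^{-1/4}$ for the others, up to logarithms.

### 3.4. Sampling from a finite pool

Exact replication is unnecessary when $m$ has some continuity and the pool of covariates is large.

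**Corollary 2.** *Suppose Assumptions 1–2 hold, the structure is tree-like, $G$ is analytic and $\mu$ is uniform. Let $|m(x)-m(x')|\le H\|x-x'\|_\infty^s$ under both hypotheses, with $H$ and $s\in(0,1]$ known. Suppose responses are available only at $N$ independent covariates, once each, and the covariate density is bounded below on $[0,1]^p$. There are constants $C,c$ such that, for $N\ge Cn^{1+p/(2s)}$ and large $n$, a test using at most $n$ responses has level at most $\alpha$ and power at least $1-5/n$ whenever $d(m,\mathcal F)\ge n^{-1/2}(\log n)^c$.*

## 4. Concluding remarks

One forbidden pattern on two covariates decides whether all analytic models with a given structure can be checked at a nearly parametric rate. The negative half is a worst-case statement, and particular links on the other structures may be easier.

Several questions remain. Our logarithmic exponents grow with the dimensions and have not been optimized. Computing $Z$ is a linear program when $G$ is affine in the $g_k$ and the ranges are boxes, but we give no efficient algorithm in general. Unknown functions of *unknown* linear combinations, as in single-index models, are outside (2.1). Finally, we do not claim that the exponent in Theorem 3 is sharp for $w\ge2$.

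## Appendix: Key lemmas and proofs of the theorems

In both designs, there are at most $n$ points, each point has marginal law $\mu$, and $\pi\lfloor T/\pi\rfloor\ge T/2$. A sub-Gaussian union bound gives

$$\Pr\Big\{\max_i|\bar Y_i-m(\xi_i)|/\sqrt{\pi(i)}>z_\delta\Big\}\le\delta. \tag{A.1}$$

This proves the level statements in Theorems 1 and 3.

The first lemma reduces the problem to finite spaces.

**Lemma A.1.** *Consider either design, with $n$ large. There are a coordinatewise rounding $x\mapsto\bar x$ onto a finite product set $\mathcal X$, a function $\bar m:\mathcal X\to[-2,2]$, and sets $\bar\Theta_k\subset\Theta_k$ with $\prod_k|\bar\Theta_k|\le n^r$, all nonrandom, with the following properties. Let $\bar\mu$ be the image of $\mu$, and let $\bar{\mathcal F}$ be the model (2.1) on $\mathcal X$ with ranges $\bar\Theta_k$.*

*(a) Every $\bar f\in\bar{\mathcal F}$ satisfies $d(m,\mathcal F)\le\|\bar m-\bar f\|_{L_2(\bar\mu)}+6n^{-1/2}$.*

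*(b) With probability at least $1-3/n$, some $\bar f\in\bar{\mathcal F}$ satisfies, at all design points,*

$$|\bar m(\bar\xi_i)-\bar f(\bar\xi_i)|\le(Z+z_{1/n}+4n^{-1/2})\sqrt{\pi(i)}.$$

The second lemma is the main step. It says that a good fit on the cross implies the existence of a good fit on the whole domain, possibly with different component functions. The induction requires vector-valued targets.

Fix a rooted forest on a set $J$ with $|J|\le p$. An *instance of size* $\Lambda\ge2$ consists of:

- finite probability spaces $(\mathcal X_j,\mu_j)$, with product $(\mathcal X,\mu)$;
- nonempty label sets $B_j$ with $|B_j|\le e^\Lambda$;
- maps $\phi_j:\mathcal X_j\times B_j\to\mathbb R^R$, with $R\le\Lambda$ and $\|\phi_j\|_1\le1$;
- a finite-dimensional seminormed space $E$, and a target $v:\mathcal X\to E$ with $\|v(x)\|\le e^\Lambda$.

A *labeling* $b$ is a family of maps $b_j:\mathcal X_{J(j)}\to B_j$. Put $Q=R^{|J|}$ and

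$$\Phi_b(x)=\bigotimes_{j\in J}\phi_j\{x_j,b_j(x_{J(j)})\}\in\mathbb R^Q,$$

so that $\|\Phi_b(x)\|_1\le1$. A linear map $L:\mathbb R^Q\to E$ is *admissible* if $\|Le_s\|\le e^\Lambda$ for every standard basis vector $e_s$. Draw an infinite independent sequence $(\xi_{j,i})_{i\ge1}$ from each $\mu_j$. For $h:\mathcal X\to E$, define

$$\|h\|_\xi=\sup_{i\in\mathbb N^J}\frac{\|h(\xi_i)\|}{\sqrt{\pi(i)}},\qquad \|h\|_\mu^2=\int\|h\|^2d\mu.$$

**Lemma A.2.** *There is a constant $c$, depending only on the forest, with the following property. For every instance of size $\Lambda$, with probability at least $1-e^{-\Lambda}$, simultaneously for all admissible $L$,*

$$\min_b\|v-L\Phi_b\|_\xi\le1\quad\Longrightarrow\quad\min_b\|v-L\Phi_b\|_\mu\le\Lambda^c. \tag{A.2}$$

The third lemma concerns random subgrids. For $w=1$ it is a subsampling theorem for dense constraint satisfaction, a well-studied subject (Alon et al., 2003; Blais and Seth, 2024; Bernasconi et al., 2026; Bei and Wu, 2026). We claim no novelty for that case, and prove the form we need.

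**Lemma A.3.** *Let $\mu$ be a product probability measure on finite sets $\mathcal X_1,\dots,\mathcal X_p$. For $k\le q$, let $|S_k|\le w$ and $1\le|B_k|\le e^\Lambda$, where $\Lambda\ge2$ and the $S_k$ may repeat. For a loss $\ell$ with values in $[0,1]$, put*

$$\operatorname{val}(\mu)=\min_{g_k:\mathcal X_{S_k}\to B_k}\int\ell\{x,g_1(x_{S_1}),\dots,g_q(x_{S_q})\}\,d\mu(x).$$

*Let $\hat\mu$ be the product of empirical measures based on $K$ draws per coordinate. There is $c_0=c_0(p,q,w)\ge2$ such that, if $0<t\le1$ and $\Lambda^{c_0}t^{-w!}\le K\le e^\Lambda$, then with probability at least $1-e^{-\Lambda}$,*

$$\operatorname{val}(\mu)\le c_0\{\operatorname{val}(\hat\mu)+t\},\qquad \operatorname{val}(\hat\mu)\le c_0\{\operatorname{val}(\mu)+t\}.$$

The last lemma supplies the hard alternatives. The idea of hiding a sparse, locally consistent constraint system comes from Bogdanov, Obata and Trevisan (2002) and Bogdanov and Trevisan (2004).

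Put $\Delta=4^{20}$, $r_0=3^{20}$ and $W=(\mathbf 1\mathbf 1^\top-4I_4)^{\otimes20}$. This $\Delta\times\Delta$ matrix has rank $r_0$, and $|W_{ul}|\ge1$. Its sign matrix $(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes20}$ has orthogonal columns. Such representations are familiar in the study of sign-rank; see Forster (2002).

Let $K$ be a multiple of $\Delta$. Divide $[0,1]^2$ into $K$ rows and $K$ columns, indexed from zero, and group the columns into $\Delta$ equal strips. For each row $i$ and strip $l$, choose a column $j_{il}$ uniformly in that strip, independently. Call the cells $(i,j_{il})$ *edges*. Take $0<A\le1$ and a continuous $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$, but not identically. Set

$$m(x,y)=A\sum_{i,l}\zeta_{il}\,\psi(Kx-i)\,\psi(Ky-j_{il}). \tag{A.3}$$

Under the prior $\Pi_1$, the $\zeta_{il}$ are independent uniform signs. Under $\Pi_0$,

$$\zeta_{il}=\zeta'_i\,\zeta''_{j_{il}}\operatorname{sign}(W_{u_il}),$$

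where the signs $\zeta'_i,\zeta''_j$ and the indices $u_i\in[\Delta]$ are independent and uniform. Let $\mathcal G$ be the class of Borel functions $\omega(x,y)\langle a(x),b(y)\rangle$ with $\omega\ge0$ and $a,b\in\mathbb R^{r_0}$.

**Lemma A.4.** *(a) With $\Pi_1$-probability tending to one as $K\to\infty$, the $L_2$ distance from $m$ to $\mathcal G$ is at least $\|\psi\|_2^2A\{\Delta/(4K)\}^{1/2}$.*

*(b) For each $\delta>0$ there is $\tau>0$ such that the following holds for large $K$ and all $A$. For every sequential design with $N(0,1)$ errors and $n\le\tau^3K^2/A^2$, the laws of the data under $\Pi_0$ and $\Pi_1$ are within $\delta$ in total variation.*

### Proof of Theorem 1

For $f\in\mathcal F$ and $u>0$, Markov's inequality gives

$$\Pr\Big\{\max_i|m(\xi_i)-f(\xi_i)|/\sqrt{\pi(i)}>u\Big\}\le u^{-2}\|m-f\|^2_{L_2(\mu)}(1+\log n)^p.$$

Combine this with (A.1), and let $\|m-f\|_{L_2(\mu)}$ decrease to $d(m,\mathcal F)$. This proves (i).

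For (ii), use Lemma A.1 and the forest of Section 2.2, and extend the rounded draws to infinite sequences. Put $B_j=\bar\Theta_k$ if $J(j)=S_k$. If there is no such $k$, let $B_j$ be a singleton.

Let $P$ be the polynomial defining $D_n$, so $|P|\le2$, and put $R=(D_n+1)^{r+1}$. Let $R\phi_j(x_j,a)$ list the products of Chebyshev polynomials of degree at most $D_n$ in $x_j$ and in each coordinate of $a$, padded with zeros. For fixed $\beta$, the Chebyshev coefficients of $P$ in its other variables are at most $2^{p+r+1}$ in absolute value. Hence replacing $G$ by $P$ turns the members of $\bar{\mathcal F}$ with parameter $\beta$ into exactly the functions $L_\beta\Phi_b$, where $|L_\beta e_s|\le2^{p+r+1}R^p$.

Apply Lemma A.2 with $v=\bar m$, $E=\mathbb R$ and norm $|\cdot|/\eta$, for each $\eta\le8$ of the form $2^l\cdot4T^{-1/2}$, $l\ge0$. These instances have size $\Lambda=C(p,r)(R+\log n)$, and every $L_\beta$ is admissible. All the conclusions hold together with probability at least $1-1/n$.

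Work also on the event of Lemma A.1(b), and put $\eta_0=Z+z_{1/n}+5n^{-1/2}$. If $\eta_0>4$, then $d(m,\mathcal F)\le3<\eta_0$. Otherwise, take the least listed $\eta\ge\eta_0$. For some $\beta$ and $b$,

$$|\bar m(\bar\xi_i)-L_\beta\Phi_b(\bar\xi_i)|\le\eta\sqrt{\pi(i)}$$

whenever $\pi(i)\le T$. This also holds when $\pi(i)>T$, since the left side is at most $4\le\eta\sqrt T$. By (A.2) and Lemma A.1(a), in either case,

$$d(m,\mathcal F)\le\Lambda^c(2\eta_0+4T^{-1/2})+7n^{-1/2}.$$

Since $T\ge n/\{2(1+\log n)^p\}$ for large $n$, enlarging $c$ gives (3.1). $\square$

### Proof of Theorem 2

By Definition 1, there are two covariates $x,y$ and three unknown functions $a,b,\omega$ such that $a$ involves $x$ but not $y$, $b$ involves $y$ but not $x$, and $\omega$ involves both. Give $a$ and $b$ the range $[-1,1]^{r_0}$, and $\omega$ the range $[0,1]$. Put

$$G=\omega\langle a,b\rangle/r_0,$$

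ignoring all other arguments. Fixing the remaining covariates turns any member of $\mathcal F$ into a member of $\mathcal G$. Thus Lemma A.4(a) also bounds $d(m,\mathcal F)$ from below.

We next check that $\Pi_0$ is supported on the null. Write $W_{ul}=\langle\bar a_u,\bar b_l\rangle$ with vectors in $\mathbb R^{r_0}$, and let $l(j)$ be the strip of column $j$. Take $\psi=\chi^2$, where $0\le\chi\le1$ is a smooth bump supported in $(0,1)$. Put $\lambda=c_1K^{-s}$, with $s=0$ in part (i), and define

$$a(x)=\lambda\sum_i\zeta'_i\bar a_{u_i}\chi(Kx-i),\qquad b(y)=\lambda\sum_j\zeta''_j\bar b_{l(j)}\chi(Ky-j),$$

$$\omega(x,y)=\lambda\sum_{i,l}|W_{u_il}|^{-1}\chi(Kx-i)\chi(Ky-j_{il}).$$

These functions give (A.3) with $A=\lambda^3/r_0\asymp K^{-3s}$. The bumps in each sum have disjoint supports. For small $c_1$, therefore, all range and $C^s$ constraints hold, including those on $m$ under $\Pi_1$.

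For (iii), take

$$G=c_2\langle a,b\rangle\sum_{l=1}^{\Delta}\omega_l\{h^2-(y-\theta_l)^2\}_+^{\gamma+1}.$$

Here $a\in[-1,1]^{r_0}$ and $h,\omega_l,\theta_l\in[0,1]$ are functions of $x$, while $b\in[-1,1]^{r_0}$ is a function of $y$. The constant $c_2$ ensures $|G|\le1$. This link is $C^\gamma$, and $\mathcal F\subset\mathcal G$.

Let $\psi(z)=\{z(1-z)\}_+^{\gamma+1}$. On row $i$, choose

$$a=c_1\zeta'_i\bar a_{u_i}\psi(Kx-i),\quad h=\frac1{2K},\quad \omega_l=|W_{u_il}|^{-1},\quad\theta_l=\frac{j_{il}+1/2}{K}.$$

On column $j$, choose $b=c_1\zeta''_j\bar b_{l(j)}$. This realizes $\Pi_0$ with $A\asymp K^{-2\gamma-2}$.

In all three cases $A\asymp K^{-\kappa}$, with $\kappa=0$, $3s$ or $2\gamma+2$. Fix $\delta<1-2\alpha$, and take the least multiple $K$ of $\Delta$ with $n\le\tau^3K^2/A^2$. Then $K\asymp n^{1/(2\kappa+2)}$. By Lemma A.4, no test has both errors at most $\alpha$ at a separation of

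$$cAK^{-1/2}\asymp n^{-1/2+1/(4\kappa+4)}.\qquad\square$$

### Proof of Theorem 3

Pass to the finite problem of Lemma A.1. Let $\ell$ be $(\bar m-G)^2/9$, minimized over the value of the function with $S_k=[p]$, if there is one. Write $g$ for the remaining functions, each of which has at most $w$ arguments. Put

$$\eta=z_\alpha+z_{1/n}+4T^{-1/2},\qquad h_g(x)=3\,\ell\{x,g(x)\}^{1/2}/\eta\le\sqrt T.$$

On the event of Lemma A.1(b), acceptance implies that some $g$ has $h_g\le\sqrt i$ at the $i$th point of every batch, for all $i\le T$.

Condition on the grid. There are at most $\exp(qK^w\Lambda)$ restrictions of $g$ to it. By Lemma S.1 with $\lambda=1$, a restriction with $\int h_g^2d\hat\mu>2+\log T$ passes all batches with probability at most $e^{-M}$. Outside a further event of probability $e^{-\Lambda}$, acceptance therefore implies

$$\operatorname{val}(\hat\mu)\le\eta^2(2+\log T)/9.$$

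For large $n$ we have $K\le n^2\le e^\Lambda$, so Lemma A.3 applies with $t=1/T$. Hence, outside events of total probability $3/n+2e^{-\Lambda}\le4/n$, acceptance implies

$$d(m,\mathcal F)\le3\operatorname{val}(\bar\mu)^{1/2}+6n^{-1/2}\le CT^{-1/2}\log n.$$

The choice of $T$ gives $T\ge n^{1/(1+w\cdot w!)}(\log n)^{-C(p,r)}$ for large $n$, which completes the proof. $\square$

### Proof of Corollary 2

Partition $[0,1]^p$ into cubes of side $1/\lceil(H\sqrt n)^{1/s}\rceil$. For large $C$, each cube contains at least $2n$ pool points in expectation. By Chernoff's bound, all cubes contain at least $n$ points with probability at least $1-1/n$. Accept if this fails.

Otherwise, replace each response requested in Section 2.3 by the response of an unused pool point in the same cube. With the errors held fixed, this changes $Z$ by at most $n^{-1/2}$. Use the threshold $z_\alpha+n^{-1/2}$ and apply Theorem 1. $\square$

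## Supplementary Material

We record three standard tools and then prove Lemmas A.1–A.4.

### S1. Useful lemmas

The first tool is a form of the argument of Levin (1987).

**Lemma S.1 (Multiscale sampling).** *Let $T\in\mathbb N$, $\lambda>0$ and $0\le h\le\sqrt T$. Let $\xi_1,\dots,\xi_T$ be independent with law $\nu$. If $\int h^2d\nu>1+\lambda(1+\log T)$, then*

$$\Pr\{h(\xi_i)\le\sqrt i\text{ for all }i\le T\}\le e^{-\lambda}.$$

*Proof.* Since $\int h^2d\nu\le1+\sum_{k\le T}\nu(h^2>k)$, some $k\le T$ has $\nu(h^2>k)>\lambda/k$. The first $k$ draws all miss this set with probability at most $e^{-\lambda}$. $\square$

The second uses the averaging device of Hoeffding (1963).

**Lemma S.2 (Averages over a random grid).** *Let $0\le h\le1$, and let $\hat\mu$ be as in Lemma A.3. Each of the inequalities*

$$\hat\mu h\le2\mu h+\lambda/K,\qquad \mu h\le2\hat\mu h+2\lambda/K$$

*holds with probability at least $1-e^{-\lambda}$. Here $\mu h=\int h\,d\mu$.*

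*Proof.* The grid splits into cyclic diagonals, each consisting of $K$ independent points. By Jensen's inequality, $\mathbb Ee^{K\hat\mu h}\le e^{2K\mu h}$ and $\mathbb Ee^{-K\hat\mu h}\le e^{-K\mu h/2}$. Apply Markov's inequality. $\square$

The third is due to Warren (1968).

**Lemma S.3 (Sign patterns).** *Let $N\ge V$. Any $N$ real polynomials of degree at most $k$ in $V$ variables realize at most $(4ekN/V)^V$ sign patterns in $\{-1,1\}^N$.*

### S2. Proofs of lemmas

#### Proof of Lemma A.1

Round each coordinate to the midpoint of its interval in a fine equal partition of $[0,1]$. Continuous functions are dense in $L_1(\mu)$. Hence, for every sufficiently fine partition, there is $\bar m$ with $|\bar m|\le2$ and

$$\mu\{|m(x)-\bar m(\bar x)|>n^{-1/2}\}\le n^{-2}.$$

Take the partition so fine that rounding $x$ changes $G$ by at most $n^{-1/2}$. We also require that, with probability at least $1-1/n$, no two unequal draws of a coordinate are rounded to the same value. This is possible because there are finitely many draws.

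Choose nets $\bar\Theta_k$ so that rounding all the $g_k$ changes $G$ by at most $n^{-1/2}$. Since $G$ is Lipschitz, we can have $\prod_k|\bar\Theta_k|\le(C\sqrt n)^r\le n^r$.

For (a), compose the component functions of $\bar f$ with the rounding map. This gives a member of $\mathcal F$ within $n^{-1/2}$ of $\bar f(\bar x)$. Also, $\|m(x)-\bar m(\bar x)\|_{L_2(\mu)}\le5n^{-1/2}$.

For (b), with probability at least $1-3/n$, three things hold: no unequal draws are merged, $|m(\xi_i)-\bar m(\bar\xi_i)|\le n^{-1/2}$ for all $i$, and the maximum in (A.1) is at most $z_{1/n}$. Take $f$ within $n^{-1/2}$ of the infimum in (2.3). Transfer its component values to the rounded draws, round them to the nets, and extend them arbitrarily. The resulting $\bar f$ satisfies $|\bar f(\bar\xi_i)-f(\xi_i)|\le2n^{-1/2}$, and (b) follows. $\square$

#### Proof of Lemma A.2

The seminorm $\|\cdot\|_\xi$ depends only on the first index at which each value of each coordinate appears, so all events below are measurable. An instance of size $\Lambda$ also has every larger size. It keeps its size if its seminorm is divided by a number at least one.

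We use induction on $|J|$. For $J=\emptyset$ the two seminorms coincide.

*Step 1. Disconnected forests.* Split $J$ into two nonempty unions of trees, and write $\Phi_b=\Phi_{b^1}(x^1)\otimes\Phi_{b^2}(x^2)$. Let $K_1$ and $K_2$ be the bounds in (A.2) for the two parts at size $\Lambda+1$. We apply the induction hypothesis twice.

- On the first part, condition on $\xi^2$. Use the space of $E$-valued functions of $x^2$, with seminorm $\|\cdot\|_{\xi^2}$ and target $x^1\mapsto v(x^1,\cdot)$.
- On the second part, use the space of $E$-valued functions of $x^1$, with seminorm $\|\cdot\|_{\mu^1}/K_1$ and target $x^2\mapsto v(\cdot,x^2)$.

Both conclusions hold with probability at least $1-2e^{-\Lambda-1}\ge1-e^{-\Lambda}$.

Suppose $\|v-L\Phi_b\|_\xi\le1$. The map $u\mapsto L\{u\otimes\Phi_{b^2}(\cdot)\}$ is admissible for the first instance. Hence there is $\tilde b^1$ such that $h=v-L(\Phi_{\tilde b^1}\otimes\Phi_{b^2})$ satisfies

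$$\sup_{i}\frac1{\pi(i)}\int\|h(x^1,\xi^2_i)\|^2d\mu^1\le\int\|h(x^1,\cdot)\|_{\xi^2}^2\,d\mu^1\le K_1^2.$$

This is the premise of (A.2) for the second instance and the admissible map $u\mapsto L\{\Phi_{\tilde b^1}(\cdot)\otimes u\}$. We obtain $\tilde b^2$ with $\|v-L\Phi_{\tilde b}\|_\mu\le K_1K_2$, as required.

*Step 2. One tree and one fixed $L$.* Call the root node $1$. For $z\in\mathcal X_1$, let $h(z)$ be the least $L_2$ error, over labelings, on the slice $x_1=z$. Then $h\le2e^\Lambda$. Every label may depend on the root, so the slices can be labeled separately, and

$$\min_b\|v-L\Phi_b\|_\mu^2=\int h^2d\mu_1.$$

Put $k_0=\lceil4e^{2\Lambda}\rceil\le e^{3\Lambda}$, and condition on the root sequence. For each $i\le k_0$, apply the induction hypothesis to $J\setminus\{1\}$ at size $5\Lambda$, with target $v(\xi_{1,i},\cdot)$ and seminorm $\|\cdot\|/\sqrt i$. Let $K_1$ be the resulting bound. The maps $u\mapsto L\{\phi_1(z,a)\otimes u\}$ are admissible. Therefore, outside an event of probability $k_0e^{-5\Lambda}\le e^{-2\Lambda}$, the premise of (A.2) implies

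$$h(\xi_{1,i})\le K_1\sqrt i\quad\text{for all }i\le k_0.$$

The function $h$ is nonrandom. If $\int h^2d\mu_1>K_1^2\{1+2\Lambda(1+3\Lambda)\}$, Lemma S.1 shows that the last display has probability at most $e^{-2\Lambda}$. Thus (A.2) holds for each fixed admissible $L$ with probability at least $1-e^{-\Lambda}$, with an exponent $c'$ depending only on the tree.

*Step 3. One tree and all $L$.* The dimension of $E$ is unrestricted, so a net of maps $L$ would be too large. Instead, we describe $L$ by $Q$ sample points. The argument combines a maximum-volume basis (Awerbuch and Kleinberg, 2008) with sample compression (Littlestone and Warmuth, 1986).

Suppose $L$ is admissible and $\|v-L\Phi_b\|_\xi\le1$. Consider the finite family of pairs

$$\big(\Phi_b(\xi_i),v(\xi_i)\big)/\sqrt{\pi(i)}\quad\text{for }\pi(i)\le e^{2\Lambda},\qquad (e^{-\Lambda}e_s,0)\quad\text{for }s\le Q.$$

Each pair $(u,y)$ satisfies $\|y-Lu\|\le1$. Select $Q$ pairs $(u_l,y_l)$ that maximize $|\det U|$, where $U=(u_1,\dots,u_Q)$. The determinant is nonzero. By Cramer's rule, $\|U^{-1}u\|_\infty\le1$ for every pair in the family. Consequently,

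$$\|U^{-1}e_s\|_\infty\le e^\Lambda,\qquad \|U^{-1}\Phi_b(\xi_i)\|_\infty\le\sqrt{\pi(i)}\quad\text{for all }i. \tag{S.1}$$

For $\pi(i)>e^{2\Lambda}$, the second bound follows from the first and $\|\Phi_b\|_1\le1$.

Define $\hat Lu=\sum_l(U^{-1}u)_l\,y_l$. Then $\|\hat Lu-Lu\|\le Q\|U^{-1}u\|_\infty$. To control this error off the sample, we make it part of the loss. On $E\times\mathbb R^Q$, put

$$\|(y,u)\|_*=\frac{\|y\|+Q\|u\|_\infty}{2Q+1},\qquad v^*=(v,0),\qquad L^*u=(\hat Lu,U^{-1}u).$$

For all $y\in E$ and $u\in\mathbb R^Q$,

$$\|y-Lu\|\le(2Q+1)\|(y,0)-L^*u\|_*\le\|y-Lu\|+2Q\|U^{-1}u\|_\infty. \tag{S.2}$$

By (S.1) and (S.2), $L^*$ is admissible and $\|v^*-L^*\Phi_b\|_{*,\xi}\le1$.

Call a *description* a list of $Q$ items, each being an index $s\le Q$, or an index $i$ with $\pi(i)\le e^{2\Lambda}$ together with one label from each $B_j$. There are at most $N=(Q+e^{3p\Lambda})^Q$ descriptions. The map $L^*$ is determined by a description and the sample entries that it names.

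Fix a description in advance, and condition on those entries. Discard the description if $U$ is singular or $L^*$ is not admissible. Otherwise, delete the named entries from each sequence. The remaining sequences $\xi^\circ$ have the original law, while $L^*$ is now fixed. The $i$th surviving entry of a sequence had index at most $i+Q\le(Q+1)i$, so

$$\|\cdot\|_{*,\xi^\circ}\le(Q+1)^{p/2}\|\cdot\|_{*,\xi}.$$

Apply Step 2 to $v^*$, $L^*$ and $\xi^\circ$, with seminorm $\|\cdot\|_*/(Q+1)^{p/2}$ and size $\Lambda^*=\Lambda+\log N$. The conclusion holds for all retained descriptions, except with probability $Ne^{-\Lambda^*}=e^{-\Lambda}$.

On this event, take any admissible $L$ satisfying the premise of (A.2), and use its description. The left inequality in (S.2) gives

$$\min_b\|v-L\Phi_b\|_\mu\le(2Q+1)(Q+1)^{p/2}(\Lambda^*)^{c'}.$$

Since $Q\le\Lambda^p$ and $\Lambda\ge2$, this is at most $\Lambda^c$. The induction is complete. $\square$

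#### Proof of Lemma A.3

Apply Lemma S.2 to an optimal labeling for $\mu$. This gives the second inequality with failure probability at most $e^{-2\Lambda}$. We prove the first with the same failure probability, by induction on $w$. For $w=0$, use Lemma S.2 and a union bound over the at most $e^{q\Lambda}$ labelings.

Let $w\ge1$. We replace the marginals by their empirical versions one at a time. Let $y$ be the current coordinate, with law $\nu$. Let $x$ denote the others, whose current law is a product measure. Split the functions into those not involving $y$, denoted by $a$, and the rest. Let $V_a(y)$ be the least average loss on the slice $y$ when $a$ is fixed. The values before and after replacement are $\min_a\nu V_a$ and $\min_a\hat\nu V_a$. It suffices to show that, with failure probability at most $e^{-2\Lambda}/p$,

$$\nu V_a\le C(\hat\nu V_a+t)\quad\text{for all }a. \tag{S.3}$$

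Constants $C$ below depend only on $(p,q,w)$, and not on the eventual choice of $c_0$.

*Step 1. A covering bound.* Fix $2K$ values of $y$, and a level $u\in[t,1]$. Each $V_a(y)$ is the value of a problem whose functions have at most $w-1$ arguments. Let $c'$ be the constant from the induction hypothesis. Take $\Lambda'=C\Lambda$ so large that

$$k=\lceil(\Lambda')^{c'}u^{-(w-1)!}\rceil\le e^{\Lambda'},\qquad 2Ke^{-\Lambda'}\le1/2.$$

For each $a$, with probability at least $1/2$, a random $x$-grid of side $k$ is *accurate*: both inequalities of the lemma hold, with tolerance $u$, on all $2K$ slices.

Put $\kappa=2c'^2$. Call $a$ and $a'$ *close* if $V_a\le\kappa(V_{a'}+u)$ and $V_{a'}\le\kappa(V_a+u)$ on all these slices. If $a$ and $a'$ agree on a grid that is accurate for both, then they are close.

Let $\mathcal N_u$ be a maximal family with no two members close. Some grid is accurate for at least half its members, and these members have different restrictions to that grid. Hence

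$$\log|\mathcal N_u|\le\log2+q\Lambda k^w\le\Lambda^Cu^{-w!}.$$

Every $a$ is close to some $a'\in\mathcal N_u$. On the $2K$ slices we then have

$$\{V_a>3\kappa^2u\}\subset\{V_{a'}>2\kappa u\}\subset\{V_a>u\}. \tag{S.4}$$

*Step 2. Symmetrization.* Let $\hat\nu'$ come from an independent second sample of size $K$. Pair the two samples, condition on the unordered pairs, and apply Step 1 to these $2K$ values. For a fixed set, let $N$ and $N'$ be its counts in the two samples. Since $(e^{1/2}+e^{-3/2})/2<1$, independent swaps within pairs give $\mathbb Ee^{(N'-3N)/2}\le1$. Thus $\Pr(N'>3N+2z)\le e^{-z}$.

Apply this to the middle sets in (S.4), for all $u\in\{t,2t,4t,\dots\}\cap(0,1]$. There are at most $2\Lambda+1$ levels. With failure probability at most $e^{-2\Lambda}/(2p)$, for all $a$ and all these $u$,

$$\hat\nu'(V_a>3\kappa^2u)\le3\hat\nu(V_a>u)+\Lambda^Cu^{-w!}/K.$$

For $V\in[0,1]$, we have

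$$V\le3\kappa^2\Big\{t+\sum_uu\,1(V>3\kappa^2u)\Big\},\qquad\sum_uu\,1(V>u)\le2V.$$

Taking $c_0\ge C+3$ therefore gives $\hat\nu'V_a\le18\kappa^2(\hat\nu V_a+t)$ for all $a$.

Now suppose that, given the first sample, some $a$ has $\nu V_a>38\kappa^2(\hat\nu V_a+t)$. By Lemma S.2 with $\lambda=1$, this $a$ violates the preceding bound with conditional probability at least $1/2$. This proves (S.3). Composing the $p$ replacements and enlarging $c_0$ finishes the proof. $\square$

#### Proof of Lemma A.4

*Part (a).* Condition on the $\Delta K$ edges. By Lemma S.3, the inner products $\langle a_i,b_{j_{il}}\rangle$ realize at most $(4e\Delta/r_0)^{2r_0K}$ strict sign patterns. By Hoeffding's inequality, the probability that $\zeta$ differs from one of them on fewer than $\Delta K/4$ edges is at most

$$\exp\big[K\{2r_0\log(4e\Delta/r_0)-\Delta/8\}\big].$$

This tends to zero, because $315<\Delta/r_0<316$.

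Outside this event, every choice of vectors has $\zeta_{il}\langle a_i,b_{j_{il}}\rangle\le0$ on at least $\Delta K/4$ edges. Zero inner products cause no difficulty, since a small perturbation removes them and preserves every strict agreement.

For $f\in\mathcal G$ and $z,z'\in(0,1)$, apply this statement to the points $\{(i+z)/K,(j+z')/K\}$. On each such edge, $|m-f|\ge A\psi(z)\psi(z')$. Integrating over $(z,z')$ gives

$$\|m-f\|_2^2\ge K^{-2}A^2\|\psi\|_2^4\,\Delta K/4.$$

*Part (b), Step 1. Small sets of signs are uniform.* Condition on the edges, and let $F$ be a set of $f\ge1$ edges. Under $\Pi_0$, the product of the signs in $F$ has mean zero if some row or column has odd degree in $F$. It also has mean zero if some row has degree two, because the columns of $\operatorname{sign}(W)$ are orthogonal. A nonzero mean therefore requires that $F$ meet at most $f/4$ rows and at most $f/2$ columns.

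Choose the rows, the row–strip pairs within them, and the columns. For $f\le K$, the probability that such an $F$ exists is at most

$$\Big(\frac{4eK}f\Big)^{f/4}2^{\Delta f/4}\Big(\frac{2eK}f\Big)^{f/2}\Big(\frac{\Delta f}{2K}\Big)^f\le\{C(f/K)^{1/4}\}^f.$$

Fix $\theta\in(0,1)$ with $C\theta^{1/4}\le1/2$. The sum over $f\le\theta K$ tends to zero by dominated convergence. Thus, with probability $1-o(1)$, the edges are such that any set of at most $\theta K$ signs is uniform under both priors.

*Step 2. Removing the noise.* Give each cell the entry $z\in\{0,\pm1\}$, equal to its sign if it is an edge and to zero otherwise. A response in that cell has law $N(A'z,1)$, where $A'\in[0,A]$ is known. It can be generated from an $N(Az,1)$ variable by scaling and adding independent noise. We may therefore attach a stream of independent $N(Az,1)$ variables to each cell.

Let $0<\tau<1$ and $k=\lfloor\tau^2/A^2\rfloor$. Let $P_z$ be the law of the first $k$ variables in a stream. Each of $P_1$ and $P_{-1}$ is within $\tau/2$ of $P_0$ in total variation. Hence the three laws have a common component:

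$$P_z=(1-\tau)P_*+\tau R_z.$$

For each cell, independently with probability $\tau$, read its entry and draw the first $k$ variables from $R_z$. Otherwise, draw them from $P_*$ without reading the entry. If the design later requests more than $k$ variables from a cell, read its entry and continue the stream.

This simulates the experiment exactly. The expected number of entries read is at most

$$\tau K^2+n/(k+1)\le2\tau K^2.$$

*Step 3. Few edges are found.* Work under $\Pi_1$. Given the past, an undiscovered edge is uniform on the unread cells of its row–strip pair. While fewer than half of these $K/\Delta$ cells have been read, a new reading finds the edge with probability at most $2\Delta/K$. The number of pairs in which at least half the cells are read is at most $2\Delta/K$ times the number of readings. Thus the expected number of edges found is at most $8\tau\Delta K$.

Condition on edges with the property in Step 1, and on the simulator's random numbers. The simulator is then a decision tree in the signs. A leaf reached after reading $f\le\theta K$ signs has probability $2^{-f}$ under both priors. The total variation distance is therefore at most

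$$o(1)+\Pr\nolimits_{\Pi_1}(\text{more than }\theta K\text{ edges are found})\le o(1)+8\tau\Delta/\theta.$$

Choosing $\tau$ small completes the proof. $\square$
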